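# FOUR WEIGHTS SUFFICE: A COUNTING PROOF OF DIAGONAL INDISTINGUISHABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The diagonal indistinguishability theorem of the BlockFAMQ paper gives two Gaussian models on which no precision allocator can be near-optimal in both if its only curvature information is the Fisher diagonal. We prove the full theorem by counting rounding errors on four nonzero weights. For two units sharing $2m$ bits of precision, with choices $m-k,\dots,m+k$, $k\ge1$ and $m-k\ge2$, the budget forces at least two of these weights to be rounded inexactly. One hidden sign decides in which unit two errors cancel. For any prescribed $R\ge1$, this gives a pair of models with positive-definite Fisher matrices whose minimax predictive-KL ratio over randomized diagonal-only allocators is exactly $R$, attained by uniform allocation. Taking $R=4^k$ proves every clause of the original theorem with one pair and removes its loss in the positive-definite case. The pair depends on $R$ and is a worst-case construction.

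## 1 INTRODUCTION

Two rounding errors can add or cancel, and the Fisher diagonal cannot tell which will happen. Theorem 4 of the BlockFAMQ paper (Anonymous, n.d.) turns this into a lower bound for every allocator restricted to diagonal curvature. We take it as that paper's main theorem, since the other numbered theorems there are presented as scope bounds or as a separate diagnostic.

The original proof uses weights whose squared rounding error is proportional to $4^{-p}$ at $p$ bits. It computes the residuals modulo three, bounds a sum of exponentials over the budget, bounds the optimal loss from above, and divides. The quotient depends on a regularization parameter $\varepsilon$. A further step finds the exact minimax value at $\varepsilon=0$, where the Fisher matrices are singular.

These steps come from the choice of weights. We use powers of two, whose relative rounding error has magnitude zero or one. The budget then enters only through a count: at least two weights are inexact. The optimal loss is $1$ in each model, the two losses always sum to at least $2R$, and uniform allocation has loss $R$ in both.

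This note makes two contributions. It replaces the exponential estimates and the separate singular case by that count. It also obtains, from the same argument, any prescribed minimax ratio $R\ge1$ with positive-definite Fisher matrices, even when only three precisions are available.

## 2 RELATED WORK

The closest work is Anonymous (n.d., Appendix B.2), which contains the only earlier proof of the theorem that we know. We keep two of its ideas: exchanging a reinforcing and a cancelling direction between two units, and averaging over the two resulting models. The averaging step is the classical bound of worst-case risk by average risk (Wald, 1950; Yao, 1977). Our change is the choice of weights and their scaling, which gives the three competing assignments the same diagonal cost.

Errors of relative size zero or one are the setting of pruning, where diagonal scores and their limitations are well studied (LeCun et al., 1990; Hassibi & Stork, 1993). Wang et al. (2019, Example 1) use three weights to show that separate scores can misprice the joint removal of correlated weights. Deng et al. (2023) exhibit poor precision choices caused by omitted cross-layer terms.

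Two recent results concern other restrictions. Yoshida & Ichikawa (2026) show that a scalar proxy that misranks two modules can incur unbounded additive regret. Kim & Kratsios (2026, Theorem 6) bound from below the additive regret of deterministic rules that see only each block's value, slope, and curvature at zero perturbation. Neither statement gives a randomized minimax ratio for a common Fisher diagonal. The proof below invokes none of these results.

## 3 CANDIDATES, MODELS, AND DIAGONAL-ONLY ALLOCATORS

**Candidates and budget** The reference parameter $\theta\in\mathbb R^{2d}$ consists of two units of $d$ coordinates, where $d$ is a positive multiple of eight. At precision $p\ge2$, uniform rounding sends each coordinate to a nearest point of $2^{-p}\mathbb Z$ and stores its signed $p$-bit code. Ties may follow any fixed deterministic scalar rule. All our weights lie in $[0,1/4]$, so their codes lie in $[0,2^{p-2}]$ and never overflow.

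A unit costs $dp/8$ bytes plus a fixed header, so a byte cap is a cap on the sum of the two precisions. For integers $k\ge1$ and $m\ge k+2$, the feasible assignments are

$$\mathcal S=\{b\in\{m-k,\dots,m+k\}^2:\ b_1+b_2\le 2m\}.$$

Write $e(b)$ for the rounded parameter minus $\theta$. Uniform allocation is $b=(m,m)$.

**Gaussian location models** A matrix $A$ defines the family $P_\phi=\mathcal N(A\phi,I)$. Its Fisher matrix and predictive loss are

$$F=A^\top A,\qquad D(b)=\mathrm{KL}(P_\theta\,\|\,P_{\theta+e(b)})=\tfrac12\|Ae(b)\|^2. \tag{1}$$

**The information restriction** A *diagonal-only allocator* chooses $b\in\mathcal S$, possibly at random, from the reference parameter, the candidates, their byte costs, and $\operatorname{diag}(F)$. Two models are *indistinguishable* if these inputs coincide. The allocator then has the same output distribution in both. Its worst-model ratio on a pair with losses $D_+,D_-$ is

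$$\max_{\sigma\in\{+,-\}}\ \frac{\mathbb E\,D_\sigma(b)}{\min_{b'\in\mathcal S}D_\sigma(b')}.$$

The *minimax ratio* is the infimum of this quantity over diagonal-only allocators.

## 4 DIAGONAL INDISTINGUISHABILITY BY COUNTING

### 4.1 FORCE TWO ERRORS AND HIDE WHERE THEY CANCEL

**Theorem 1** (Any prescribed minimax ratio)**.** *Let $d$ be a positive multiple of eight, let $m,k$ be integers with $k\ge1$ and $m-k\ge2$, and let $R\ge1$. There are two indistinguishable Gaussian location models with positive-definite Fisher matrices whose minimax ratio on $\mathcal S$ is exactly $R$. Uniform allocation attains it.*

*Proof.* Give each unit the weights $(2^{-m},2^{-m-1},0,\dots,0)$. Number the nonzero coordinates $1,2$ in the first unit and $3,4$ in the second. Let $W$ divide these four coordinates by their reference values and leave the others unchanged. With $z=W\phi$, define

$$A_\pm\phi=\Big(z,\ \sqrt{R-1}\,(z_1\pm z_2),\ \sqrt{R-1}\,(z_3\mp z_4)\Big). \tag{2}$$

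The matrices $A_\pm$ are injective and their entries agree up to sign. Their Fisher matrices are therefore positive definite with the same diagonal, and the models are indistinguishable. Put $x=We(b)$, which vanishes outside its first four coordinates. By Equation (1),

$$2D_\pm(b)=\|x\|^2+(R-1)\big[(x_1\pm x_2)^2+(x_3\mp x_4)^2\big]. \tag{3}$$

A weight $2^{-j}$ is exact at $j$ or more bits. At fewer bits, zero is a nearest grid point, so the relative error has magnitude one. The two entries of $x$ in unit $u$ thus have magnitudes

$$(0,0)\ \text{ if } b_u>m,\qquad (0,1)\ \text{ if } b_u=m,\qquad (1,1)\ \text{ if } b_u<m.$$

A feasible assignment is $(m,m)$ or has some $b_u<m$. Hence $\|x\|^2\ge2$, and Equation (3) gives

$$D_\pm(b)\ge1,\qquad D_+(b)+D_-(b)=R\|x\|^2\ge2R,\qquad D_\pm(m,m)=R. \tag{4}$$

At $m-1$ bits, both units have the same pair of relative errors, and either its sum or its difference is zero. Each model uses the sum in one unit and the difference in the other. Giving $m-1$ bits to the unit that cancels and $m+1$ to the other yields loss $1$. Both optimal losses therefore equal $1$.

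An allocator has the same output distribution in both models, so by Equation (4) its two expected losses sum to at least $2R$. One of them is at least $R$, and uniform allocation achieves $R$ in both. □

Table 1 illustrates the three competing assignments. All three have diagonal cost $R$.

Table 1: Relative errors and losses when ties round to even.

| Assignment | $(x_1,x_2,x_3,x_4)$ | $D_+$ | $D_-$ |
|---|---|---|---|
| $(m+1,m-1)$ | $(0,0,-1,-1)$ | $1$ | $2R-1$ |
| $(m,m)$ | $(0,-1,0,-1)$ | $R$ | $R$ |
| $(m-1,m+1)$ | $(-1,-1,0,0)$ | $2R-1$ | $1$ |

### 4.2 RECOVER THE ORIGINAL STATEMENT

**Corollary 2** (Diagonal indistinguishability; Anonymous, n.d., Theorem 4)**.** *Take $d,m,k$ as in Theorem 1 and any $\varepsilon\ge0$. Some pair of Gaussian location models shares its reference parameter, uniform-rounding candidates, byte costs, and Fisher diagonal, and has the following properties on $\mathcal S$.*

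1. *Every diagonal-only allocator, randomized or not, has worst-model ratio at least*
$$\frac{4^k}{1+\frac{\varepsilon}{d+\varepsilon}4^{2k}}. \tag{5}$$
2. *If $\varepsilon>0$, both Fisher matrices are positive definite.*
3. *If $\varepsilon=0$, the minimax ratio equals $4^k$ and uniform allocation attains it.*

*Proof.* Apply Theorem 1 with $R=4^k$. The denominator in Equation (5) is at least one. □

## 5 WHAT THE CONSTRUCTION REMOVES

The separate singular case cannot be avoided with the original residuals. They give losses of the form $D(b)=a4^{-b_1}+c4^{-b_2}$, and positive definiteness forces $a,c>0$. The two units cannot both receive $m+k$ bits, so $D(b)>4^{-k}D(m,m)$ for every feasible $b$. Uniform allocation then has ratio strictly below $4^k$. That construction must therefore use different pairs for positive definiteness and for the exact value.

In Theorem 1, moving one bit between the units moves one relative error without changing its size. The term $\|x\|^2$ that supplies positive definiteness is thus the same for all three assignments in Table 1. One pair serves every $\varepsilon$, and the proof needs no estimate involving $d$, $k$, or $\varepsilon$.

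Our weights sometimes lie on the grid or midway between two grid points. The proof allows every fixed tie rule, and both coincidences can also be removed.

**Proposition 3** (Ties and exact weights are unnecessary)**.** *Under the hypotheses of Theorem 1, the pair can be chosen so that no nonzero weight is a grid point or a rounding tie at any allowed precision.*

Appendix A gives the perturbation. Neither Theorem 1 nor Corollary 2 depends on it.

## 6 LIMITATIONS AND CONCLUSION

The original theorem asserts the existence of a pair, and we prove it with a different pair. The earlier example also has a constant Fisher diagonal and squared errors proportional to $4^{-p}$. These properties are not part of the theorem, and our example does not share them. This is why ratios above $4^k$ do not conflict with the exact value for the earlier pair.

Large ratios come with poor conditioning: in the coordinates $z$, the Fisher eigenvalues are $1$ and $2R-1$. The result does not say how often such curvature occurs in trained networks, and it does not cover allocators that evaluate the loss or read off-diagonal entries. Within the original information class, four weights, a count, and an average prove the whole theorem.

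## AI USE STATEMENT

This note was written by an AI system. The proofs have not been machine-checked.

# A A VARIANT WITHOUT TIES

*Proof of Proposition 3.* Choose $0<\delta<2^{-k-1}$ so small that $\eta=\delta/(1-\delta)$ satisfies $(1+\eta^2)/(2\eta^2)>R$. Multiply the reference weights by $1-\delta$, define $W$ from the new weights, and replace $R-1$ in Equation (2) by a parameter $t\ge0$. The models remain indistinguishable, with positive-definite Fisher matrices.

For $j\in\{m,m+1\}$, the weight $(1-\delta)2^{-j}$ is strictly within half a step of $0$ at precisions $p<j$. It is strictly within half a step of $2^{-j}$ when $j\le p\le m+k$. No tie occurs, and the relative errors in unit $u$ are $(\eta,\eta)$, $(\eta,-1)$, or $(-1,-1)$ according as $b_u>m$, $b_u=m$, or $b_u<m$.

Since $0<\eta<1$, every feasible assignment has $\|x\|^2\ge2(1+\eta^2)$. Consequently,

$$\tfrac12\big(D_+(b)+D_-(b)\big)=\tfrac{1+t}{2}\|x\|^2\ge(1+t)(1+\eta^2)=D_\pm(m,m).$$

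Exchanging the units exchanges the models, so they share an optimal loss $D^\star(t)>0$. Uniform allocation is therefore minimax, with ratio $r(t)=(1+t)(1+\eta^2)/D^\star(t)$.

The function $r$ is continuous because $\mathcal S$ is finite, and $r(0)=1$. Moreover,

$$D^\star(t)\le D_+(m+1,m-1)=1+\eta^2+2t\eta^2,$$

so $r(t)>R$ for large $t$. The intermediate value theorem gives a $t$ with $r(t)=R$. □
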